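# Reducing spherical tensors to scalar functions with elementary vector calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional properties of molecules and materials are naturally described by spherical tensors, and symmetry strongly restricts how they can depend on the atomic positions. Domina, Bigi, Pegolo and Ceriotti showed that every equivariant spherical tensor or pseudotensor built from vectors in three dimensions is a combination of maximal Clebsch–Gordan couplings with scalar coefficients, and that polynomial tensors admit polynomial coefficients. Their proof uses the recoupling of angular momenta, an analysis of planar and linear configurations, and the first fundamental theorem of invariant theory. In this work we prove the full result without any of these. One short induction, based on the formula that recovers a vector field from its radial part and its curl, settles the polynomial case for all angular momenta and both parities. Arbitrary functions follow by approximation on a single orbit.

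## I. Introduction

When a molecule is rotated or reflected, its dipole, polarizability and higher response tensors change in a prescribed way. Machine-learning models often enforce this equivariance through long sequences of Clebsch–Gordan (CG) contractions. It is therefore useful to know how few equivariant objects suffice if all the remaining freedom is placed in scalar functions.

For vector targets the answer was given by Villar *et al.* [1]: an $O(3)$-equivariant function of $\mathbf r=(\mathbf r_1,\dots,\mathbf r_n)$ has the form

$$\mathbf h(\mathbf r)=\sum_{i=1}^n f_i(\mathbf r)\,\mathbf r_i, \tag{1}$$

with invariant $f_i$. Gregory *et al.* [2] treated polynomial Cartesian tensors, for which Kronecker deltas are needed alongside the inputs. Domina *et al.* [3] obtained the counterpart of Eq. (1) for spherical tensors. There the maximal couplings of the inputs suffice, with one cross product inserted in the case of pseudotensors.

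The polynomial statements in all three works rest on the first fundamental theorem of invariant theory [4], or on the equivalent classification of isotropic tensors. This theorem says that an $O(3)$-invariant polynomial is a polynomial in the products $\mathbf r_i\cdot\mathbf r_j$. It carries the main difficulty of the problem, and is in fact an immediate consequence of the polynomial version of Eq. (1). If $f$ is invariant and homogeneous of degree $m>0$, applying Eq. (1) to its gradients gives

$$mf=\sum_i\mathbf r_i\cdot\nabla_{\mathbf r_i}f=\sum_{ij}f_{ij}\,(\mathbf r_i\cdot\mathbf r_j),$$

with invariant $f_{ij}$ of lower degree, and one concludes by induction.

Our goal is a short proof of the results of Ref. 3 that assumes no invariant theory. In Sec. II we fix the notation, state the results, outline the argument and compare it with earlier ones. Section III discusses its scope. The complete proofs are in Appendices A–C.

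## II. Methods

### A. Definitions

Besides the inputs $\mathbf r_1,\dots,\mathbf r_n\in\mathbb R^3$ we use one auxiliary vector $\mathbf x\in\mathbb R^3$. We call these $n+1$ vectors the *variables*, and write $\nabla$ and $\nabla_i$ for the gradients in $\mathbf x$ and $\mathbf r_i$. A *scalar function* is a real function with $f(Q\mathbf r)=f(\mathbf r)$ for all $Q\in O(3)$.

Writing $[\mathbf a,\mathbf b,\mathbf c]=(\mathbf a\times\mathbf b)\cdot\mathbf c$, we recall two identities of vector algebra:

$$\mathbf a\times(\mathbf b\times\mathbf c)=(\mathbf a\cdot\mathbf c)\,\mathbf b-(\mathbf a\cdot\mathbf b)\,\mathbf c, \tag{2}$$

$$[\mathbf a,\mathbf b,\mathbf c]\,\mathbf d=(\mathbf d\cdot\mathbf a)\,\mathbf b\times\mathbf c+(\mathbf d\cdot\mathbf b)\,\mathbf c\times\mathbf a+(\mathbf d\cdot\mathbf c)\,\mathbf a\times\mathbf b. \tag{3}$$

The second holds because both sides are trilinear and alternating in $\mathbf a,\mathbf b,\mathbf c$, and agree on the canonical basis.

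Our main tool is the following identity, valid for any polynomial vector field $\mathbf V$ that is homogeneous of degree $k$ in $\mathbf x$:

$$(k+1)\,\mathbf V=\nabla(\mathbf x\cdot\mathbf V)-\mathbf x\times(\nabla\times\mathbf V). \tag{4}$$

This is the classical homotopy formula behind the Poincaré lemma (see, e.g., Ref. 5, Sec. 3). To check it, note that the $a$-th component of the right-hand side is

$$V_a+\sum_b x_b\partial_aV_b-\sum_b x_b(\partial_aV_b-\partial_bV_a)=V_a+(\mathbf x\cdot\nabla)V_a,$$

and that $(\mathbf x\cdot\nabla)V_a=kV_a$ by Euler's identity for homogeneous functions.

### B. Maximal coupling

The maximal coupling $(\mathbf a_1\widetilde\otimes\cdots\widetilde\otimes\mathbf a_\lambda)_\lambda$ is formed by coupling $\lambda$ vectors one after another, each time to the largest possible angular momentum. We use its standard Cartesian description (see, e.g., Ref. 6), which can be justified in a few lines.

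The coupling is a linear map $\mathcal C:(\mathbb R^3)^{\otimes\lambda}\to\mathbb R^{2\lambda+1}$ that commutes with rotations, and $\mathcal C\mathcal C^T=1$ by the orthonormality of the CG coefficients. We identify $\mathbb R^{2\lambda+1}$ with the range $\mathcal H_\lambda$ of $\mathcal C^T$, so that $\mathcal C$ becomes the orthogonal projection onto $\mathcal H_\lambda$.

Every tensor in $\mathcal H_\lambda$ is symmetric and traceless. Indeed, the complexification of this irreducible space is spanned by the rotations of its state with $J_z=\lambda$. Up to a factor, the only such state in the tensor power is $(\mathbf e_1+\mathrm i\mathbf e_2)^{\otimes\lambda}$, which is symmetric and traceless.

A homogeneous polynomial of degree $\lambda$ in $\mathbf x$ can be written as a full contraction $F=\langle A,\mathbf x^{\otimes\lambda}\rangle$, and it determines the symmetric part of $A$. Hence $\Pi[F]:=\mathcal CA$ is a well-defined linear map. It obeys three rules:

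$$\begin{aligned}
\Pi\big[\langle \mathbf T,\mathbf x^{\otimes\lambda}\rangle\big]&=\mathbf T\qquad\text{for }\mathbf T\in\mathcal H_\lambda,\\
\Pi\big[(\mathbf a_1\cdot\mathbf x)\cdots(\mathbf a_\lambda\cdot\mathbf x)\big]&=(\mathbf a_1\widetilde\otimes\cdots\widetilde\otimes\mathbf a_\lambda)_\lambda,\\
\Pi\big[(\mathbf x\cdot\mathbf x)\,G(\mathbf x)\big]&=0.
\end{aligned} \tag{5}$$

The first two restate the definition. The third holds because a tensor with a Kronecker delta as a factor is orthogonal to all traceless tensors.

### C. Results

A function $\mathbf T:(\mathbb R^3)^n\to\mathcal H_\lambda$ is *equivariant* if, for all $Q\in O(3)$,

$$\mathbf T(Q\mathbf r)=\rho(Q)\,\mathbf T(\mathbf r),\qquad
\rho(Q)=\begin{cases}Q^{\otimes\lambda}&\text{(proper tensor)},\\ (\det Q)\,Q^{\otimes\lambda}&\text{(pseudotensor)}.\end{cases} \tag{6}$$

No continuity is assumed. We take $\lambda\ge1$, since a proper tensor with $\lambda=0$ is already a scalar function and the couplings for pseudotensors are defined only for $\lambda\ge1$.

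The following six statements are the theorem of Ref. 3, with the numbering used there. For proper tensors the building blocks are

$$\mathbf B_I(\mathbf r)=(\mathbf r_{i_1}\widetilde\otimes\cdots\widetilde\otimes\mathbf r_{i_\lambda})_\lambda,\qquad I=(i_1\le\dots\le i_\lambda). \tag{7}$$

**Proposition 1.** *At every configuration $\mathbf r$, the value of an equivariant proper tensor $\mathbf T$ belongs to the span of the $\mathbf B_I(\mathbf r)$.*

**Corollary 2.** *There are scalar functions $f_I$ such that $\mathbf T=\sum_If_I\,\mathbf B_I$.*

Labelling $I$ by the number $l_j$ of times that each index $j$ occurs gives the equivalent expansion over $(\mathbf r_1^{\widetilde\otimes l_1}\widetilde\otimes\cdots\widetilde\otimes\mathbf r_n^{\widetilde\otimes l_n})_\lambda$, with $l_1+\dots+l_n=\lambda$.

**Proposition 3.** *For polynomial $\mathbf T$, one can take the $f_I$ to be polynomials in the products $\mathbf r_i\cdot\mathbf r_j$.*

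For pseudotensors the building blocks are

$$\mathbf B'_J(\mathbf r)=\big((\mathbf r_{i_0}\times\mathbf r_{i_1})\,\widetilde\otimes\,\mathbf r_{i_2}\widetilde\otimes\cdots\widetilde\otimes\mathbf r_{i_\lambda}\big)_\lambda,\qquad J=(i_0>i_1;\ i_2\ge\dots\ge i_\lambda). \tag{8}$$

Up to a constant these are the pseudo-maximal couplings of Ref. 3, where $\mathrm i(\mathbf a\,\widetilde\otimes\,\mathbf b)_1=(\mathbf a\times\mathbf b)/\sqrt2$.

**Proposition 4.** *At every configuration $\mathbf r$, the value of an equivariant pseudotensor $\boldsymbol\Theta$ belongs to the span of the $\mathbf B'_J(\mathbf r)$.*

**Corollary 5.** *There are scalar functions $f_J$ such that $\boldsymbol\Theta=\sum_Jf_J\,\mathbf B'_J$.*

**Proposition 6.** *For polynomial $\boldsymbol\Theta$, one can take the $f_J$ to be polynomials in the products $\mathbf r_i\cdot\mathbf r_j$.*

The proof starts from the polynomial statements. Consider a rotation-equivariant vector field $\mathbf V$ of degree $m$ in the inputs and $k$ in $\mathbf x$. Equation (4) and Euler's identity rebuild it from the fields $\nabla\times\mathbf V$ and $\nabla_i(\mathbf x\cdot\mathbf V)$, for which $2m+k$ is smaller by one. By induction, every such field is made of dot and cross products (Appendix A).

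Applying this to the gradient of $\langle\mathbf T(\mathbf r),\mathbf x^{\otimes\lambda}\rangle$ and using the rules (5) gives Propositions 3 and 6 together (Appendix B). Finally, on any one orbit an arbitrary equivariant function is a limit of equivariant polynomials, which gives the other four statements (Appendix C).

### D. An example

The argument of Ref. 3 is built on an identity for the coupling of two cross products, Eq. (7) of that work, which is derived there with Wigner $9j$ symbols. We do not need it, but it illustrates the rules (5). The product formula for determinants gives

$$[\mathbf a,\mathbf b,\mathbf x]\,[\mathbf c,\mathbf d,\mathbf x]=\det\begin{pmatrix}\mathbf a\cdot\mathbf c&\mathbf a\cdot\mathbf d&\mathbf a\cdot\mathbf x\\ \mathbf b\cdot\mathbf c&\mathbf b\cdot\mathbf d&\mathbf b\cdot\mathbf x\\ \mathbf x\cdot\mathbf c&\mathbf x\cdot\mathbf d&\mathbf x\cdot\mathbf x\end{pmatrix}.$$

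Applying $\Pi$ removes the terms containing $\mathbf x\cdot\mathbf x$ and leaves the identity in question:

$$\begin{aligned}\big((\mathbf a\times\mathbf b)\,\widetilde\otimes\,(\mathbf c\times\mathbf d)\big)_2={}&(\mathbf a\cdot\mathbf d)(\mathbf b\,\widetilde\otimes\,\mathbf c)_2+(\mathbf b\cdot\mathbf c)(\mathbf a\,\widetilde\otimes\,\mathbf d)_2\\&-(\mathbf a\cdot\mathbf c)(\mathbf b\,\widetilde\otimes\,\mathbf d)_2-(\mathbf b\cdot\mathbf d)(\mathbf a\,\widetilde\otimes\,\mathbf c)_2.\end{aligned}$$

### E. Differences with other proofs

In Ref. 3, Propositions 1 and 4 are proved separately, each by cases on the dimension of the span of the inputs. Proposition 3 then takes an induction on $\lambda$ that uses integrals over the sphere, Eq. (1) and the first fundamental theorem. Proposition 6 takes a further argument with two auxiliary vectors. Here the two parities share one proof, and neither the value of $\lambda$ nor the geometry of the inputs gives rise to cases.

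The closest alternative is to contract the output with an auxiliary variable and quote the first fundamental theorem for the resulting invariant. This is the method attributed to Malgrange and explained by Blum-Smith and Villar [7]. Similarly, Proposition 3 can be obtained by projecting Corollary 1 of Ref. 2 onto $\mathcal H_\lambda$. These routes leave the main work inside the quoted theorem, whose proofs use, for instance, Capelli's identities [4], polarization and representations of the general linear group [8], or random-matrix averages [9].

We borrow the auxiliary variable from that method. Averaging a polynomial approximation over the group is also standard (see, e.g., Ref. 10). The step that is new, to our knowledge, is the induction of Appendix A. It replaces the first fundamental theorem by Eqs. (2)–(4), and it produces directly the form with at most one cross product that pseudotensors require.

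## III. Discussion

We have derived the representation of spherical tensors and pseudotensors by scalar functions from three identities of vector calculus. The polynomial case is constructive: the coefficients are found by repeated differentiation and division by positive integers. The passage to arbitrary functions uses only the Weierstrass approximation theorem and the invariant measure on $O(3)$.

The first fundamental theorem in three dimensions comes out as a consequence, by the argument in Sec. I. The simplicity of the induction is tied to this dimension, in which the curl of a vector field is again a vector field. The proofs of that theorem cited in Sec. II E apply in every dimension, a generality that atomistic models do not require.

## Appendices

### A. Decomposing equivariant vector fields

Let $\mathcal D$ be the ring of real polynomials in the dot products of the variables $\mathbf r_1,\dots,\mathbf r_n,\mathbf x$. Let $\mathcal M$ be the set of linear combinations, with coefficients in $\mathcal D$, of the vectors $\mathbf u$ and $\mathbf u\times\mathbf v$, where $\mathbf u$ and $\mathbf v$ are variables.

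**Lemma 7.** *Let $\mathbf V(\mathbf r,\mathbf x)$ be a polynomial vector field with $\mathbf V(R\mathbf r,R\mathbf x)=R\,\mathbf V(\mathbf r,\mathbf x)$ for all $R\in SO(3)$. Then $\mathbf V\in\mathcal M$.*

**Proof.** We first check that, for every variable $\mathbf w$,

$$\mathbf W\in\mathcal M\quad\Longrightarrow\quad \mathbf w\times\mathbf W\in\mathcal M\quad\text{and}\quad\nabla(\mathbf w\cdot\mathbf W)\in\mathcal M. \tag{A.1}$$

The first claim follows from Eq. (2). For the second, $\mathbf w\cdot\mathbf W$ is a sum of terms $g$ and $g\,[\mathbf u,\mathbf v,\mathbf w]$ with $g\in\mathcal D$. By the chain rule, $\nabla g$ is a combination of variables with coefficients in $\mathcal D$. Hence $\nabla g\in\mathcal M$, and $[\mathbf u,\mathbf v,\mathbf w]\nabla g\in\mathcal M$ by Eq. (3). Finally, $\nabla[\mathbf u,\mathbf v,\mathbf w]$ is zero or a cross product of two variables, so $g\,\nabla[\mathbf u,\mathbf v,\mathbf w]\in\mathcal M$.

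Since rotations preserve degrees, we may assume that $\mathbf V$ is homogeneous of total degree $m$ in $\mathbf r$ and of degree $k$ in $\mathbf x$. We use induction on $2m+k$, and show that both terms on the right of Eq. (4) lie in $\mathcal M$.

The field $\nabla\times\mathbf V$ vanishes if $k=0$. Otherwise it is rotation-equivariant of degrees $(m,k-1)$, and lies in $\mathcal M$ by induction. By (A.1), $\mathbf x\times(\nabla\times\mathbf V)\in\mathcal M$.

The polynomial $h=\mathbf x\cdot\mathbf V$ is rotation-invariant. If $m=0$, it is a homogeneous polynomial that depends only on $|\mathbf x|$. It is therefore a multiple of a power of $\mathbf x\cdot\mathbf x$, and $\nabla h\in\mathcal M$. If $m>0$, each $\nabla_ih$ is rotation-equivariant of degrees $(m-1,k+1)$, and lies in $\mathcal M$ by induction. Euler's identity in $\mathbf r$ and (A.1) then give

$$\nabla h=\frac1m\sum_{i=1}^n\nabla(\mathbf r_i\cdot\nabla_ih)\in\mathcal M.$$

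The case $m=k=0$ made no use of the induction hypothesis, so the induction is complete. ∎

### B. Results for polynomial tensors

**Proof of Propositions 3 and 6.** Let $\mathbf T$ be polynomial and equivariant, of either parity, and put

$$F(\mathbf r,\mathbf x)=\langle\mathbf T(\mathbf r),\mathbf x^{\otimes\lambda}\rangle.$$

By Eq. (6), $F$ is rotation-invariant, so $\nabla F\in\mathcal M$ by Lemma 7. Euler's identity in $\mathbf x$ gives

$$F=\frac1\lambda\,\mathbf x\cdot\nabla F=g+\sum_{i>j}g_{ij}\,(\mathbf r_i\times\mathbf r_j)\cdot\mathbf x,\qquad g,\,g_{ij}\in\mathcal D. \tag{B.1}$$

Under $(\mathbf r,\mathbf x)\mapsto(-\mathbf r,-\mathbf x)$, the term $g$ is even and the sum is odd. By Eq. (6), $F$ is even for a proper tensor and odd for a pseudotensor. Thus $F$ equals $g$ in the first case and the sum in the second.

Expand $g$ and the $g_{ij}$ into monomials in the dot products. Since $F$ is homogeneous of degree $\lambda$ in $\mathbf x$, we may keep only the terms of (B.1) of that degree. Now fix $\mathbf r$ and apply $\Pi$. By the rules (5), the left-hand side becomes $\mathbf T(\mathbf r)$, and all terms containing $\mathbf x\cdot\mathbf x$ vanish. Each remaining term is a polynomial in the $\mathbf r_i\cdot\mathbf r_j$ multiplied by

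$$(\mathbf r_{i_1}\cdot\mathbf x)\cdots(\mathbf r_{i_\lambda}\cdot\mathbf x)\qquad\text{or}\qquad\big((\mathbf r_{i_0}\times\mathbf r_{i_1})\cdot\mathbf x\big)(\mathbf r_{i_2}\cdot\mathbf x)\cdots(\mathbf r_{i_\lambda}\cdot\mathbf x),$$

according to the parity. After ordering the factors, $\Pi$ sends these products to $\mathbf B_I(\mathbf r)$ and $\mathbf B'_J(\mathbf r)$, respectively. ∎

### C. Results for arbitrary tensors

Let $\mathbf T$ be any equivariant function of either parity, and let $\mathbf E_\alpha$ denote the corresponding family, (7) or (8). Each $\mathbf E_\alpha$ satisfies Eq. (6) with the same orthogonal representation $\rho$ as $\mathbf T$. We use the Weierstrass theorem in the following form: a continuous function on a compact subset of $\mathbb R^N$ is a uniform limit of polynomials.

**Proof of Propositions 1 and 4.** Fix $\mathbf r$ and let $\mathcal O=\{Q\mathbf r:Q\in O(3)\}$ be its orbit, a compact set. The graph of $\mathbf T$ over $\mathcal O$ is the image of $O(3)$ under the continuous map $Q\mapsto(Q\mathbf r,\rho(Q)\mathbf T(\mathbf r))$. It is therefore compact, and so the restriction of $\mathbf T$ to $\mathcal O$ is continuous.

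Given $\varepsilon>0$, choose a polynomial map $\mathbf P:(\mathbb R^3)^n\to\mathcal H_\lambda$ with $|\mathbf P-\mathbf T|\le\varepsilon$ on $\mathcal O$. Its average with respect to the invariant probability measure on $O(3)$,

$$\overline{\mathbf P}(\mathbf s)=\int_{O(3)}\rho(Q)^{-1}\,\mathbf P(Q\mathbf s)\,dQ,$$

is an equivariant polynomial in $\mathbf s$. Since $\rho(Q)^{-1}\mathbf T(Q\mathbf r)=\mathbf T(\mathbf r)$ and $\rho(Q)$ is orthogonal, we have $|\overline{\mathbf P}(\mathbf r)-\mathbf T(\mathbf r)|\le\varepsilon$. By Appendix B, $\overline{\mathbf P}(\mathbf r)$ lies in the span of the $\mathbf E_\alpha(\mathbf r)$. This span is closed and $\varepsilon$ is arbitrary, so it contains $\mathbf T(\mathbf r)$. ∎

**Proof of Corollaries 2 and 5.** We have just shown that the linear system $\sum_\alpha c_\alpha\mathbf E_\alpha(\mathbf r)=\mathbf T(\mathbf r)$ has a real solution for every $\mathbf r$. Let $(f_\alpha(\mathbf r))_\alpha$ be its unique solution of least Euclidean norm. Replacing $\mathbf r$ by $Q\mathbf r$ multiplies both sides of the system by the invertible map $\rho(Q)$, which does not change the set of solutions. Hence $f_\alpha(Q\mathbf r)=f_\alpha(\mathbf r)$. ∎
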